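# Ignorability in Polynomial Time: An Average-Case Transfer Principle for Single-Index Models with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-index models with many covariates are considered when responses are missing at random by an unknown mechanism. Two procedures are developed that convert an arbitrary polynomial-time estimator for responses missing completely at random into a polynomial-time estimator for this setting. Neither models nor estimates the mechanism. Both need a prior and a response law that can be simulated, with the parameter independent of the covariates and of the missingness. The guarantees are averages over this prior.

The first procedure covers normal covariates with unknown, suitably bounded mean and covariance, when the ratio of sample size to dimension stays in a compact subset of $(1,\infty)$. The response law must be smooth in the index and the prior spread over directions. Every accuracy attained with probability tending to one from $m$ randomly chosen responses is then attained from any $m$ responses selected on the basis of the covariates. No positivity condition is needed. Conversely, no such selection beats the best unrestricted estimator based on $m$ random responses.

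The second procedure allows any covariate distribution and any dimension. If the response probability is at least a known $\pi_0$, the risk exceeds the risk at response probability $\pi_0$ by an arbitrarily small amount at most.

**Key words:** Missing data; Ignorability; Single-index models; Polynomial-time estimation; Transportation inequality.

## 1 Introduction

The single-index model is a standard way to relate a response $Y$ to a $d$-dimensional covariate $X$ without smoothing in $d$ dimensions. It reads

$$Y=g(\beta^\top X)+e,\qquad E(e\mid X)=0, \tag{1.1}$$

with unknown link $g$ and unit vector $\beta$. For fixed $d$, see Ichimura (1993) and Härdle et al. (1993). Cui et al. (2011) studied the extended single-index model

$$E(Y\mid X)=\mu\{g(\beta^\top X)\},\qquad \operatorname{Var}(Y\mid X)=\sigma^2V\{g(\beta^\top X)\}, \tag{1.2}$$

where $\mu$ and $V$ are known.

Often $X_1,\dots,X_n$ are all recorded but $Y_i$ is seen only when an indicator $\delta_i$ equals one. Wang, Zhang and Härdle (2016) carried the estimator of Cui et al. over to responses missing at random (MAR). They aimed at a method that remains computable for large $d$ and that profits from the incomplete cases. Their theory has $d$ fixed, whereas their simulations use normal covariates with $d=50$ and $n$ between 100 and 400. This suggests a general question. When $d$ is large, can *every* computable complete-data method be carried over to MAR responses?

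If computation is free, the missingness can be handled by classical theory. Under MAR and prior independence of the parameters, the posterior ignores the mechanism (Rubin, 1976). Complete-case statistics also inherit complete-data limit theorems, provided those theorems hold for the law of $X$ given $\delta=1$ (Koul et al., 2012).

In high dimension this proviso is the difficulty. Distribution-free algorithms exist for monotone links (Kakade et al., 2011). But the sharp results for general links assume normal covariates (Barbier et al., 2019; Mondelli and Montanari, 2019; Damian et al., 2024), or designs that are spherical or nearly normal (Bruna et al., 2023; Joshi et al., 2025). Selection destroys such structure. For example, if $\delta=1$ exactly when the first covariate is positive and $EY\ne0$, the moment estimator $\sum\delta_iY_iX_i$ acquires a spurious component. Inverse weighting would require the propensity $\pi(x)=P(\delta=1\mid X=x)$, which is an arbitrary function of $d$ variables and may vanish.

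Existing remedies treat one family of methods at a time. There are universality theorems for message passing (Bayati et al., 2015; Dudeja et al., 2023) and for empirical risk minimization (Montanari and Saeed, 2022). There are also reweighting schemes for semi-random matrix completion and sparse recovery (Cheng and Ge, 2018; Kelner et al., 2023). Outside MAR, there is evidence that missingness creates computational barriers (Verchand et al., 2026).

In this paper we give two transfer theorems that hold for every estimator, used as a black box. Both are averages over a prior that can be simulated and that is independent of the covariates and the missingness.

* For normal covariates, a smooth response law, a prior spread over directions and $n=O(d)$, we move the covariates slightly and keep the responses. Every high-probability guarantee survives with the same number of responses, so sharp thresholds keep their constants. The mechanism may be any function of the whole covariate matrix.
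* For arbitrary covariates and any $n$ and $d$, we discard some responses. Given a known lower bound $\pi_0$ on the propensity, the constant propensity $\pi_0$ is then least favourable also for polynomial-time estimation.

The idea is that the covariate distribution need not be restored. It suffices to produce a design on which the given estimator works, and this can be checked by simulation.

The tools have precedents. We decide one coordinate at a time by the method of conditional expectations (Erdős and Selfridge, 1973). Imitating a distribution only for given tests is the idea behind dense model theorems (Reingold et al., 2008). Lemma 1 follows the inductive proof of Talagrand's (1996) inequality, in the infimum-convolution form of Bobkov and Götze (1999). The closest algorithms are those of Etesami et al. (2020) and Beigi et al. (2025), which move a draw from a known product law into a given set or towards a given law. Here the starting law is unknown and may live on an exponentially rare event. To our knowledge, the resulting transfer theorems are new.

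The paper is arranged as follows. Section 2 defines the procedures and Section 3 states their properties. Section 4 gives examples. The assumptions and proofs are in Section 5.

## 2 Three-Step Estimation

Let $\mathbf X$ be the $n\times d$ matrix with independent, identically distributed rows $X_i$. A parameter $\theta$, drawn from a prior $\Pi$, determines the law $P_\theta(\cdot\mid x)$ of $Y$ given $X=x$. In (1.2) it comprises $\beta$, $g$, $\sigma$ and the shape of the error law. A *mechanism* is any conditional law of $\delta=(\delta_1,\dots,\delta_n)$ given $\mathbf X$.

We are given an estimator $A$ and a loss $\ell(\hat\theta,\theta)\in[0,1]$. A *trial* at a matrix $\mathbf x$ and a pattern $s\in\{0,1\}^n$ draws $\theta^*$ from $\Pi$ and simulates responses at the rows with $s_i=1$. It then runs $A$ and returns the loss against $\theta^*$.

We count real arithmetic, normal and uniform draws, and singular value decompositions at their usual polynomial cost. Both procedures run in polynomial time whenever a trial does.

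### 2.1 The displacement estimator

Here $\ell$ takes values in $\{0,1\}$, and an estimator *fails* when $\ell=1$. A typical choice is $\ell=I(|\hat\beta^\top\beta|<r)$. The estimator $A$ is designed for data in which exactly the first $m$ responses are observed.

Condition (c) of Section 5 represents the covariates, with high probability, as $\mathbf X=\Psi_W(Z)$. Here $Z\in\mathbb R^q$ is standard normal and independent of a statistic $W$. For standard normal covariates one takes $Z=\mathbf X$. The constant $R$ below comes from conditions (b) and (c).

**Step 1: Define the criterion.** Let $S$ index the first $m$ complete cases. If there are fewer than $m$, put $S=\{1,\dots,m\}$ and return an arbitrary estimate in Step 3. Compute $W$ and $Z$.

A *test* at $z\in\mathbb R^q$ returns 1 if some row of $\Psi_W(z)$ has norm above $R\sqrt d$. Otherwise it moves the rows in $S$ to the top and returns a trial with the first $m$ responses observed. Let $F(z)$ be the probability that the test returns 1.

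Make $n$ tests at independent standard normal points, with $\{1,\dots,m\}$ in place of $S$, and let $N$ be the number of ones. Put

$$\Lambda=1+\log\binom nm,\qquad \lambda=\Lambda\,\frac{n+1}{N+1}. \tag{2.1}$$

**Step 2: Move $Z$ one coordinate at a time.** Put

$$h=\frac1{4q\lambda},\qquad J=\lceil6\sqrt\lambda/h\rceil+1,\qquad M=\lceil8q^2\lambda^2\log(2J)\rceil .$$

For $j=1,\dots,q$, draw $U$ uniformly from $[0,1)$. The candidates are the points $y\in h(U+\mathbb Z)$ with $|y-Z_j|\le3\sqrt\lambda$; there are at most $J$ of them. For each candidate, let $\hat v(y)$ be the average of $M$ tests at

$$(\tilde Z_1,\dots,\tilde Z_{j-1},\,y,\,G_{j+1},\dots,G_q),$$

with fresh standard normal $G$'s in every test. Let $\tilde Z_j$ be the candidate that minimizes

$$\lambda\hat v(y)+(y-Z_j)^2/4. \tag{2.2}$$

**Step 3: Estimate.** Run $A$ on $\tilde{\mathbf X}=\Psi_W(\tilde Z)$, with the rows in $S$ on top, together with the observed responses $Y_i$, $i\in S$. Call the result $\hat\theta_D$.

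The procedure uses at most $n+qJM$ trials. This is polynomial in $n$ and $q$ because $1\le\lambda\le(n+1)^2$.

### 2.2 The selection estimator

Here $A$ is designed for independent indicators with a known propensity $\pi_0(x)$, for example a constant. The loss may take any values in $[0,1]$, and $M$ is any positive integer.

**Step 1: Define the criterion.** Let $v_i(s_1,\dots,s_i)$ be the mean of a trial at $\mathbf X$ and $(s_1,\dots,s_i,B_{i+1},\dots,B_n)$. The $B_j$ are fresh independent Bernoulli variables with means $\pi_0(X_j)$. The incomplete cases take part in these trials.

**Step 2: Select responses.** For $i=1,\dots,n$, estimate

$$D_i=v_i(s_1,\dots,s_{i-1},1)-v_i(s_1,\dots,s_{i-1},0)$$

by $\hat D_i$, using $M$ independent trials for each term. Put $s_i=\delta_iI(\hat D_i<0)$.

**Step 3: Estimate.** Run $A$ on $\mathbf X$, $s$ and the responses with $s_i=1$. Call the result $\hat\theta_S$.

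This procedure uses $2nM$ trials.

## 3 Asymptotic theory

All probabilities include the draw of $\theta$ from $\Pi$. The conditions of Section 5 are, briefly, as follows.

* (a) is MAR, with $\theta$ independent of $(\mathbf X,\delta)$.
* (b) bounds the prior mean of the Kullback–Leibler divergence between the response laws at $x$ and $x'$ by $L\|x-x'\|^2/d$.
* (c) makes $\mathbf X$ a $K$-Lipschitz image of a normal vector, except with probability $\eta$.

**Theorem 3.1** *Suppose that (a)–(c) hold and $\ell\in\{0,1\}$. Let $\varepsilon$ be the failure probability of $A$ when exactly the first $m$ responses are observed, and assume $\varepsilon_1=2\varepsilon+2\eta+1/n<1$. Then, under every mechanism,*

$$P(\hat\theta_D\text{ fails})\le P\Big(\sum_i\delta_i<m\Big)+\eta+\frac{1+8LK^2\Lambda/d}{\log(1/\varepsilon_1)}. \tag{3.1}$$

The next theorem goes in the opposite direction. It makes no claim about computing time.

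**Theorem 3.2** *Suppose that (a)–(c) hold and $\ell\in\{0,1\}$. Let an estimator $B$ have failure probability $\varepsilon$ under some mechanism, and assume $\varepsilon_2=\varepsilon+\eta+P(\sum_i\delta_i>m)+1/n<1$. Then some estimator based on $\mathbf X$ and $Y_1,\dots,Y_m$ fails with probability at most*

$$\eta+\frac{1+2LK^2n/d}{\log(1/\varepsilon_2)}. \tag{3.2}$$

**Corollary 3.3** *Let $d\to\infty$ and let $C$ be a known constant. Suppose $X_i\sim N_d(\xi,\Sigma)$, where $\xi$ and the nonsingular matrix $\Sigma$ are unknown and*

$$\|\xi\|^2\le Cd,\qquad\|\Sigma\|\le C,\qquad1+1/C\le n/d\le C. \tag{3.3}$$

*Let $\ell\in\{0,1\}$. Assume (a), and assume (b) with $R=3\sqrt C$ and a constant $L$.*

*(i) Suppose $A$ succeeds with probability tending to one when the first $m$ responses are observed. Then so does $\hat\theta_D$, under every sequence of mechanisms with $P(\sum_i\delta_i\ge m)\to1$. It runs in polynomial time if a trial does.*

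*(ii) Suppose some estimator succeeds with probability tending to one under mechanisms with $P(\sum_i\delta_i\le m)\to1$. Then so does some estimator based on $\mathbf X$ and the first $m$ responses.*

In this setting, therefore, all mechanisms that leave $m$ responses allow exactly the same accuracies with probability tending to one. If a polynomial-time estimator is optimal in this sense for responses missing completely at random, its displacement version is optimal under every one of these mechanisms.

**Remark 3.1** Let $b$ be the right side of (3.1). By Markov's inequality, the failure probability given $\theta$ is at most $\sqrt b$ outside a set of prior mass at most $\sqrt b$. This set may depend on the mechanism. Nothing is claimed for a mechanism chosen with knowledge of $\theta$. The link may be unknown, since it is part of $\theta$, but it is averaged over like $\beta$.

**Remark 3.2** We have $\Lambda\le1+m\log(en/m)$. If $L$ and $K$ are bounded and $\varepsilon+\eta\le n^{-c}$ for some $c>0$, the last term of (3.1) tends to zero whenever $m\log(en/m)=o(d\log n)$. So the response rate may tend to zero.

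For larger samples and other designs we use a lower bound on the propensity. Write $\pi_i=P(\delta_i=1\mid\mathbf X,\delta_1,\dots,\delta_{i-1})$, which equals $\pi(X_i)$ in the usual independent case.

**Theorem 3.4** *Suppose only that (a) holds. Let $r_0$ be the expected loss of $A$ under independent indicators with the known propensity $\pi_0$. Then, for every covariate distribution and every mechanism,*

$$E\,\ell(\hat\theta_S,\theta)\le r_0+\frac n{\sqrt M}+\sum_{i=1}^nE\{\pi_0(X_i)-\pi_i\}_+. \tag{3.4}$$

*In particular, if $\pi_i\ge\pi_0(X_i)$ for all $i$ and $0<u<1$, then $O(n^3/u^2)$ trials give expected loss at most $r_0+u$.*

The class $\{\pi\ge\pi_0\}$ contains $\pi_0$. So, up to the error $u$, the best polynomial-time risk that can be guaranteed over this class equals the best polynomial-time risk at $\pi_0$ itself.

Under (a), the incomplete cases do not change the posterior of $\theta$. Nevertheless Theorem 3.4 cannot be proved without them, given a standard cryptographic assumption. The example is a general regression model, not a single-index model.

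**Proposition 3.5** *Assume that injective trapdoor functions exist. There are a binary regression model and a prior, both simulable in polynomial time, and a family of designs and mechanisms satisfying (a) with $\pi\ge1/2$, with the following properties.*

*(i) One polynomial-time estimator recovers $\theta$ from complete data, and its selection version recovers $\theta$ from the incomplete data, with probability tending to one throughout the family.*

*(ii) No polynomial-time Turing machine that reads only the complete cases has success probability bounded away from zero throughout the family.*

**Remark 3.3** The polynomials in the running times have high degree. The results concern what is possible in polynomial time, and we do not propose these tuning constants for routine use.

## 4 Examples

The examples are analytical.

**Example 1.** Consider (1.2) with normal errors. Suppose that, uniformly over the support of $\Pi$, the mean and variance are Lipschitz functions of the index and the variance is bounded away from zero. Since $u-1-\log u\le(u-1)^2/u$,

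$$\mathrm{KL}\{N(a,v)\,\|\,N(a',v')\}\le\frac{(a-a')^2}{2v'}+\frac{(v-v')^2}{2vv'}.$$

The divergence in (b) is therefore at most a constant times $\{\beta^\top(x-x')\}^2$. The same is true for a binary response with logit $g(\beta^\top x)$ and uniformly Lipschitz $g$.

Hence (b) holds for every $R$, with bounded $L$, whenever $\|E\beta\beta^\top\|=O(1/d)$. This covers the uniform prior on the sphere or hemisphere. It also covers sparse priors with uniformly random support and signs. The prior on the link is otherwise arbitrary.

**Example 2.** Wang, Zhang and Härdle (2016) use a quadratic link in their first simulation. Let

$$Y=(\beta^\top X)^2+e,\qquad X\sim N_d(0,I),\qquad e\sim N(0,\sigma^2),$$

with $\sigma>0$ fixed and $\beta$ uniform on the sphere. Put

$$\alpha^*=1\big/E\big[\{E((\beta^\top X)^2-1\mid Y)\}^2\big].$$

Mondelli and Montanari (2019) prove the following for $m$ complete observations. If $m/d\to\alpha>\alpha^*$, a spectral estimator has $|\hat\beta^\top\beta|\ge c(\alpha)>0$ with probability tending to one.

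For $\|x\|,\|x'\|\le R\sqrt d$, the prior mean of the divergence is

$$\frac{E[\{\beta^\top(x-x')\}^2\{\beta^\top(x+x')\}^2]}{2\sigma^2}\le\frac{3\|x-x'\|^2\|x+x'\|^2}{2\sigma^2d^2}\le\frac{6R^2}{\sigma^2}\,\frac{\|x-x'\|^2}{d}.$$

Theorem 3.1 applies with $R=2$, $K=1$ and $\eta\le ne^{-d/2}$. For $n=O(d)$, the same correlation $c(\alpha)$ is thus attained in polynomial time above the same threshold $\alpha^*$. This holds under every mechanism that satisfies (a) and leaves $m$ responses.

**Example 3.** Let $X\sim N_d(0,I)$, let $\beta$ be uniform, and fix a known, simulable law of $Y$ given the index. Its generative exponent $k^*$ is the least $k\ge1$ for which the $k$th Hermite polynomial of the index has nonzero conditional mean given $Y$. Damian et al. (2024) estimate $\beta$ to any fixed accuracy in polynomial time from $O(d^{\max(1,k^*/2)})$ complete observations.

By Theorem 3.4, the same order suffices, on average over $\beta$, under every propensity bounded below by a known positive constant.

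A logistic propensity with linear predictor $\gamma^\top x+c_0$, where $\|\gamma\|,|c_0|\le C$, is not bounded below. Take the constant $\pi_0$ whose logit is $-C-2C\sqrt{\log n}$. Then $\pi_0=n^{-o(1)}$ and the last term of (3.4) is at most $1/n$. The exponent of $d$ is again preserved.

## 5 Technical Assumptions and Proofs

### 5.1 Technical Assumptions

(a) The parameter $\theta\sim\Pi$ is independent of $\mathbf X$. Given $(\theta,\mathbf X)$, the $Y_i$ are independent with laws $P_\theta(\cdot\mid X_i)$. Given $\mathbf X$, the vector $\delta$ is independent of $(\theta,Y_1,\dots,Y_n)$.

(b) For a known $R\in(0,\infty]$ and all $x,x'$ of norm at most $R\sqrt d$,

$$\int\mathrm{KL}\{P_\theta(\cdot\mid x)\,\|\,P_\theta(\cdot\mid x')\}\,\Pi(d\theta)\le\frac Ld\,\|x-x'\|^2.$$

(c) There are a statistic $W$, symmetric in the rows of $\mathbf X$, a possibly randomized statistic $Z\in\mathbb R^q$ of $\mathbf X$, and maps $\Psi_w:\mathbb R^q\to\mathbb R^{n\times d}$. All are computable in time polynomial in $n$ and $d$, and they satisfy the following.

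* $Z$ is standard normal and independent of $W$.
* For each $w$, the rows of $\Psi_w(Z)$ are exchangeable.
* On an event $\mathcal E$ of probability at least $1-\eta$, we have $\mathbf X=\Psi_W(Z)$, every row of $\mathbf X$ has norm at most $R\sqrt d$, and $\Psi_W$ is $K$-Lipschitz into the Frobenius norm.

Besides normal designs, (c) covers, for example, independent uniform covariates, with $\Psi$ the normal distribution function applied to each entry.

### 5.2 Proofs of Theorems

Write $\gamma_q$ for the standard normal law on $\mathbb R^q$. We use Talagrand's (1996) inequality: for any law $\rho$ there is a coupling of $Z\sim\rho$ and $G\sim\gamma_q$ with

$$E\|Z-G\|^2\le2\,\mathrm{KL}(\rho\,\|\,\gamma_q). \tag{5.1}$$

Matching conditional quantiles coordinate by coordinate gives such a coupling, so it can be chosen measurably in $\rho$.

We first prove three lemmas. The point of the first is that Step 2 does not depend on $\rho$.

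**Lemma 1.** *Fix a measurable $F:\mathbb R^q\to[0,1]$ and $\lambda\ge1$. Apply Step 2 of Section 2.1 to $Z\sim\rho$, with tests of mean $F$. For every law $\rho$,*

$$E\Big\{\lambda F(\tilde Z)+\tfrac14\|\tilde Z-Z\|^2\Big\}\le\lambda\int F\,d\gamma_q+\mathrm{KL}(\rho\,\|\,\gamma_q)+1. \tag{5.2}$$

**Proof** We may assume that the divergence is finite. Define

$$F_j(y_1,\dots,y_j)=\int F(y_1,\dots,y_j,u)\,\gamma_{q-j}(du),\qquad T_j=F_j(\tilde Z_1,\dots,\tilde Z_j).$$

Then $T_0=\int F\,d\gamma_q$ and $T_q=F(\tilde Z)$.

Fix $j$. Condition on $Z_1,\dots,Z_{j-1}$ and on the random numbers used in earlier rounds, and write $E_j$ for the conditional expectation. These variables determine $\tilde Z_1,\dots,\tilde Z_{j-1}$. The random numbers are independent of $Z$, so the conditional law $\rho_j$ of $Z_j$ is its law given $Z_1,\dots,Z_{j-1}$. Put

$$v(y)=F_j(\tilde Z_1,\dots,\tilde Z_{j-1},y),\qquad\psi(y)=\lambda v(y)+(y-Z_j)^2/4.$$

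By Fubini's theorem, $\int v\,d\gamma_1=T_{j-1}$.

By (5.1) we can couple $Z_j$ with a standard normal $G$, independently of $U$, so that $E_j(G-Z_j)^2\le2\,\mathrm{KL}(\rho_j\|\gamma_1)$. Let $G'=h(U+\lfloor G/h\rfloor)$. This is a point of the grid $h(U+\mathbb Z)$, and $|G'-G|\le h$.

On each interval $[kh,(k+1)h)$, the density of $G'$ is the average of the normal density $\phi$ over that interval. Its $L^1$ distance from $\phi$ is therefore at most $h\int|\phi'|\le h$. Using $(G'-Z_j)^2\le2(G-Z_j)^2+2h^2$, we obtain

$$E_j\,\psi(G')\le\lambda T_{j-1}+\lambda h+\mathrm{KL}(\rho_j\,\|\,\gamma_1)+h^2/2. \tag{5.3}$$

The grid point nearest to $Z_j$ has $\psi\le\lambda+h^2/4$. Every grid point that is not a candidate has $\psi>9\lambda/4$. Hence $\psi$ attains its minimum over the whole grid at a candidate, and (2.2) gives

$$\psi(\tilde Z_j)\le\psi(G')+2\lambda\max_y|\hat v(y)-v(y)|,$$

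where the maximum is over the candidates.

Given $Z_j$ and $U$, each $\hat v(y)$ averages $M$ independent variables in $[0,1]$ with mean $v(y)$. By Hoeffding's lemma, the maximum has expectation at most $\{\log(2J)/(2M)\}^{1/2}\le1/(4q\lambda)$. Also $\lambda h+h^2/2\le1/(2q)$. Together with (5.3), this gives

$$E_j\Big\{\lambda T_j+\tfrac14(\tilde Z_j-Z_j)^2\Big\}\le\lambda T_{j-1}+\mathrm{KL}(\rho_j\,\|\,\gamma_1)+\frac1q.$$

Take expectations and sum over $j$. The chain rule $\sum_jE\,\mathrm{KL}(\rho_j\|\gamma_1)=\mathrm{KL}(\rho\|\gamma_q)$ yields (5.2). ∎

The observed responses come from the original covariates, not the displaced ones. The next lemma bounds the effect of this.

**Lemma 2.** *Assume (b), and let $x_1,\dots,x_k$ and $x_1^*,\dots,x_k^*$ have norm at most $R\sqrt d$. Draw $\theta\sim\Pi$, and then independent responses either at the $x_i$ (law $P$) or at the $x_i^*$ (law $P^*$). For every $t>0$ and every event $\mathcal B$ determined by $\theta$, the responses and independent randomization,*

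$$tP(\mathcal B)\le\frac Ld\sum_i\|x_i-x_i^*\|^2+(e^t-1)P^*(\mathcal B).$$

**Proof** By the chain rule and (b), the first term on the right bounds $\mathrm{KL}(P\|P^*)$. The variational inequality for relative entropy, applied to $tI_{\mathcal B}$, gives

$$tP(\mathcal B)\le\mathrm{KL}(P\|P^*)+\log\{1+(e^t-1)P^*(\mathcal B)\}.$$

Now use $\log(1+u)\le u$. ∎

**Lemma 3.** *For nonsingular normal covariates satisfying (3.3) and large $d$, condition (c) holds with $R=3\sqrt C$, with $K$ bounded and with $\eta\le e^{-cd}$. Here $K$ and $c>0$ depend only on $C$, and the construction does not use $\xi$ or $\Sigma$.*

**Proof** Let $H$ be an $n\times(n-1)$ matrix whose columns are orthonormal and orthogonal to the vector $\mathbf 1$ of ones. Then $\mathbf X=\mathbf 1\bar X^\top+HG$, where $G=H^\top\mathbf X$ has independent $N_d(0,\Sigma)$ rows and is independent of $\bar X$.

Write the polar decomposition $G=UT$ with $T=(G^\top G)^{1/2}$. The law of $G$ is invariant under left multiplication by orthogonal matrices. So $U$ is uniform among matrices with orthonormal columns, and it is independent of $W=(\bar X,T)$. The statistic $W$ is symmetric in the rows of $\mathbf X$.

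Draw an independent standard normal $(n-1)\times d$ matrix $Z_0$, and put $Z=U(Z_0^\top Z_0)^{1/2}$. The same invariance argument, applied to $Z_0$, shows that $Z$ is standard normal. It is independent of $W$.

Let $\Gamma$ truncate the singular values of a matrix at one. This is the Frobenius projection onto the convex set of matrices with operator norm at most one, so it is 1-Lipschitz. With $b=(\sqrt{n-1}-\sqrt d)/2$, define

$$\Psi_W(z)=\mathbf 1\bar X^\top+H\,\Gamma(z/b)\,T.$$

For a permutation matrix $Q$ we have $QH=HO$ with $O$ orthogonal. Hence $Q\Psi_w(z)=\Psi_w(Oz)$, which proves exchangeability.

The map $\Psi_W$ has Lipschitz constant at most $\|T\|/b$. If all singular values of $Z$ are at least $b$, then $\Gamma(Z/b)=U$ and $\Psi_W(Z)=\mathbf X$.

The singular values of a standard normal $(n-1)\times d$ matrix lie within $\sqrt d+u$ of $\sqrt{n-1}$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). By (3.3), $b$ is of order $\sqrt n$. Thus, except with probability exponentially small in $d$, the singular values of $Z$ are at least $b$ and $\|T\|\le3\sqrt{Cn}$. Finally, normal concentration gives $P(\max_i\|X_i\|>3\sqrt{Cd})\le ne^{-d/2}$. ∎

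**Proof of Theorem 3.1** Let $\rho_{W,S}$ be the law of $Z$ given $(W,S)$. When $S=s$, its density with respect to $\gamma_q$ is

$$\frac{P(S=s\mid W,Z)}{P(S=s\mid W)}\le\frac1{P(S=s\mid W)}.$$

Since $S$ takes at most $\binom nm$ values,

$$E\{\mathrm{KL}(\rho_{W,S}\,\|\,\gamma_q)\mid W\}\le\sum_sP(S=s\mid W)\log\frac1{P(S=s\mid W)}\le\Lambda-1. \tag{5.4}$$

This bound holds whatever the mechanism.

By exchangeability, $a=\int F\,d\gamma_q$ depends on $W$ but not on $S$. We may therefore compute $Ea$ with $S=\{1,\dots,m\}$ and with the actual $Z$, which is standard normal and independent of $W$. On $\mathcal E$ the test is then a trial at $\mathbf X$. Hence $Ea\le\varepsilon+\eta$.

Given $W$, the count $N$ is binomial $(n,a)$ and independent of $(Z,S)$. Apply Lemma 1 conditionally on $(W,S,N)$, and average over $S$ using (5.4):

$$E\Big\{\lambda F(\tilde Z)+\tfrac14\|\tilde Z-Z\|^2\,\Big|\,W,N\Big\}\le\lambda a+\Lambda. \tag{5.5}$$

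The binomial law satisfies

$$E\Big(\frac{N+1}{n+1}\,\Big|\,W\Big)\le a+\frac1n,\qquad a\,E\Big(\frac{n+1}{N+1}\,\Big|\,W\Big)=1-(1-a)^{n+1}\le1.$$

Both terms on the left of (5.5) are nonnegative. So (2.1) and (5.5) give

$$EF(\tilde Z)\le2Ea+1/n\le\varepsilon_1,\qquad E\|\tilde Z-Z\|^2\le8\Lambda. \tag{5.6}$$

Now condition on $\mathbf X$, $\delta$ and all random numbers used in Steps 1 and 2. By (a), $\theta$ still has law $\Pi$, and given $\theta$ the responses are still independent with laws $P_\theta(\cdot\mid X_i)$. Let $p$ be the conditional failure probability of $\hat\theta_D$. We claim that, on $\mathcal E\cap\{\sum_i\delta_i\ge m\}$,

$$tp\le\frac{LK^2}{d}\|\tilde Z-Z\|^2+(e^t-1)F(\tilde Z)\qquad\text{for all }t>0. \tag{5.7}$$

If a row of $\tilde{\mathbf X}$ has norm above $R\sqrt d$, then $F(\tilde Z)=1$ and (5.7) is trivial. Otherwise $F(\tilde Z)$ is the probability that Step 3 would fail if the responses were drawn at the rows of $\tilde{\mathbf X}$. In that case (5.7) follows from Lemma 2 and $\|\tilde{\mathbf X}-\mathbf X\|_F\le K\|\tilde Z-Z\|$.

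Take $t=\log(1/\varepsilon_1)$, integrate (5.7) over this event and use (5.6). Adding the probability of the complement gives (3.1). ∎

**Proof of Theorem 3.2** Define an auxiliary law $Q$ as follows. Keep $W$, draw $Z^*\sim\gamma_q$ independently, put $\mathbf X^*=\Psi_W(Z^*)$, and draw $\delta^*$ from the mechanism at $\mathbf X^*$.

Put $F^*=1$ if $\sum_i\delta_i^*>m$ or some row of $\mathbf X^*$ has norm above $R\sqrt d$. Otherwise let $F^*$ be the probability that $B$ fails at $(\mathbf X^*,\delta^*)$ with responses drawn at $\mathbf X^*$. Coupling $Z^*$ with $Z$ and using (c) shows that $E_QF^*\le\varepsilon_2$.

Given $\mathbf X$ and the first $m$ responses, construct an estimator in three stages.

First compute $W$ and draw $\delta^*$ from $Q(\delta^*\mid W)$. If $\sum_i\delta^*_i\le m$, permute the subjects, by a permutation depending only on $\delta^*$, so that every position with $\delta_i^*=1$ carries an observed response. Since $W$ is symmetric, $\mathbf X$ is exchangeable given $W$. Hence, given $(W,\delta^*)$, the permuted matrix has the law of $\mathbf X$ given $W$.

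Next compute $Z$ from the permuted matrix. Given $(W,\delta^*)$ it is standard normal, and the corresponding event $\mathcal E$ has probability at least $1-\eta$. Draw $Z^*$ from the coupling (5.1) between $\gamma_q$ and $Q(Z^*\mid W,\delta^*)$. Then $(W,Z^*,\delta^*)$ has law $Q$. Since $\delta^*$ takes at most $2^n$ values, the argument for (5.4) gives

$$E\|Z^*-Z\|^2\le2n\log2\le2n.$$

Finally run $B$ on $\mathbf X^*$, $\delta^*$ and the observed responses at the positions with $\delta^*_i=1$. If $\sum_i\delta_i^*>m$, return an arbitrary estimate.

On $\mathcal E$, inequality (5.7) holds with $Z^*$ and $F^*$ in place of $\tilde Z$ and $F(\tilde Z)$, by the same proof. Taking $t=\log(1/\varepsilon_2)$ and integrating gives (3.2). ∎

**Proof of Corollary 3.3** By Lemma 3, $K$ is bounded and $\eta\to0$. The ratios $\Lambda/d$ and $n/d$ are bounded. In (i) we have $\varepsilon_1\to0$, and in (ii) we have $\varepsilon_2\to0$. So (3.1) and (3.2) tend to zero. ∎

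**Proof of Theorem 3.4** Put $T_i=v_i(s_1,\dots,s_i)$. Then $ET_0=r_0$. The pattern $s$ depends only on $\mathbf X$, $\delta$ and the simulation draws. By (a), it follows that $E\,\ell(\hat\theta_S,\theta)=ET_n$.

The definition of $v_i$ gives $T_i-T_{i-1}=\{s_i-\pi_0(X_i)\}D_i$. Condition on $\mathbf X$, on $\delta_1,\dots,\delta_{i-1}$ and on the simulation draws up to and including round $i$. This fixes $D_i$ and $\hat D_i$, while $\delta_i$ has conditional mean $\pi_i$. The conditional mean of $T_i-T_{i-1}$ is therefore

$$\Delta_i=\{\pi_iI(\hat D_i<0)-\pi_0(X_i)\}D_i.$$

If $\hat D_i\ge0$, then $\Delta_i\le(-D_i)_+\le|\hat D_i-D_i|$. If $\hat D_i<0$, then $|D_i|\le1$ gives

$$\Delta_i\le(D_i)_++\{\pi_0(X_i)-\pi_i\}_+\le|\hat D_i-D_i|+\{\pi_0(X_i)-\pi_i\}_+.$$

Given the past, $\hat D_i$ is unbiased for $D_i$ with variance at most $1/(2M)$. Hence $E|\hat D_i-D_i|\le M^{-1/2}$. Summing over $i$ proves (3.4). The last assertion follows with $M=\lceil n^2/u^2\rceil$. ∎

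**Proof of Proposition 3.5** An injective trapdoor family provides random pairs $(\kappa,\tau)$ and polynomial-time injections $f_\kappa:\{0,1\}^r\to\{0,1\}^t$. The trapdoor $\tau$, which we pad to length $t$, allows inversion in polynomial time. Given only $\kappa$ and $f_\kappa(\theta)$ for uniform $\theta$, no polynomial-time algorithm finds $\theta$ with non-negligible probability as $r\to\infty$.

Let $\Pi$ be uniform on $\{0,1\}^r$. For each pair $(\kappa,\tau)$, take the design $X=(\kappa,I,I',B)$. Here $I$ and $I'$ are independent and uniform on $\{1,\dots,t\}$, and the bit $B$ equals $\tau_{I'}$ with probability $2/3$. Let $Y$ be the $I$th bit of $f_\kappa(\theta)$. Let $\pi(X)=1/2$ if $B=\tau_{I'}$, and $\pi(X)=1$ otherwise.

Take $n=t^2$. With complete data, majority votes recover $\tau$ and every bit of $f_\kappa(\theta)$ is seen, with probability tending to one. This recovers $\theta$. The same holds for the complete cases under the constant propensity $1/2$. Theorem 3.4 with $\pi_0=1/2$ and $M=n^4$ now gives (i).

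Under $\pi$, the number of complete cases is binomial $(n,2/3)$, and among them $(I,I',B)$ is uniform whatever $\tau$ is. The complete cases can therefore be simulated from $\kappa$ and $f_\kappa(\theta)$ alone. An estimator that contradicted (ii) would invert $f_\kappa$. ∎

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* **116**, 5451–5460.

Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* **25**, 753–822.

Beigi, S., Etesami, O., Mahmoody, M. and Najafi, A. (2025). New algorithmic directions in optimal transport and applications for product spaces. Preprint.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1–28.

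Bruna, J., Pillaud-Vivien, L. and Zweig, A. (2023). On single index models beyond Gaussian data. arXiv:2307.15804.

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *Proc. COLT*.

Cui, X., Härdle, W. K. and Zhu, L. (2011). The EFM approach for single-index models. *Ann. Statist.* **39**, 1658–1688.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dudeja, R., Lu, Y. M. and Sen, S. (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.* **51**, 1616–1683.

Erdős, P. and Selfridge, J. L. (1973). On a combinatorial game. *J. Combin. Theory Ser. A* **14**, 298–301.

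Etesami, O., Mahloujifar, S. and Mahmoody, M. (2020). Computational concentration of measure: optimal bounds, reductions, and more. *Proc. SODA*.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157–178.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58**, 71–120.

Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

Kakade, S., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *Proc. NeurIPS*.

Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Semi-random sparse recovery in nearly-linear time. *Proc. COLT*.

Koul, H. L., Müller, U. U. and Schick, A. (2012). The transfer principle: a tool for complete case analysis. *Ann. Statist.* **40**, 3031–3049.

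Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **19**, 703–773.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *Proc. COLT*.

Reingold, O., Trevisan, L., Tulsiani, M. and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *Proc. FOCS*.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63**, 581–592.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Wang, Q., Zhang, T. and Härdle, W. K. (2016). An extended single-index model with missing response at random. *Scand. J. Statist.* **43**, 1140–1152.
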